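\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}

\title{The Joint Price of Heavy Tails and Dependence:\\ Minimax PAC-Bayes Learning from Martingale Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supermartingale PAC-Bayes bounds need only two conditional moments of the loss, and they take the same form for dependent and for independent data. This suggests that heavy tails and martingale dependence cost nothing. We show that together they cost a polynomial factor in the dimension, and we determine that factor. For semi-algebraic losses with $d$ real parameters, the minimax sample complexity under a second moment bound is $d/\varepsilon^2$ for iid data and $d^3/\varepsilon^2$ for martingale data, up to logarithms. For bounded losses and martingale data it is $d/\varepsilon^2+d^2/\varepsilon$. The upper bound needs no Lipschitz, margin or density assumption and covers neural networks. In this generality uniform convergence fails, and so does every algorithm that ignores the order of the sample. Our learner is a Gibbs posterior whose prior is learnt by lowering the dimension of the parameter space one step at a time. The lower bound holds for all algorithms. The two bounds match for every moment order $p>1$, including the dependence on the confidence level.
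\end{abstract}

\section{Introduction}

PAC-Bayes theory bounds the risk of a randomised predictor through a change of measure and an exponential moment. Over time, two of its standing assumptions have been removed. \citet{seldin2012} replaced independence by a martingale structure, and \citet{kuzborskij2019} replaced light tails by second moments. \citet{haddouche2023} removed both at once by means of Ville's inequality. They concluded that conditional second moments suffice for PAC-Bayes learning from non-independent data. Their approach was developed further by \citet{chugg2023} and \citet{rodriguez2024}.

These results certify a given posterior. They leave open whether a good posterior can be found, and with how many observations. We answer both questions for parametric models.

\subsection{Learning from martingale data: what the known routes give}

Let $\ell(h,z)\geq0$ be the loss of a predictor $h\in\cH$ on a datum $z$. The supermartingale proof of the batch bound of \citet[Section 2.3]{haddouche2023} needs no more from the data than
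\begin{equation}\label{eq:model}
\E[\ell(h,z_t)\mid\cF_{t-1}]=R(h),\qquad \E[\ell(h,z_t)^2\mid\cF_{t-1}]\leq1\qquad\text{for all }h\text{ and }t,
\end{equation}
once the second moment is normalised. We call such data \emph{martingale data}. The risk $R$ is fixed, while the law of $z_t$ may depend on the past in any other way. Importance-weighted losses in a bandit problem have this form. So does the usual noise model of stochastic approximation. The goal is to output a distribution $Q$ on $\cH$ with small excess risk $R(Q)-\inf R$, where $R(Q)=\E_{h\sim Q}R(h)$.

\paragraph{Does a data-free prior suffice?}
It does when the prior gives enough mass to near-optimal predictors, for instance when $\cH$ is finite or the risk is Lipschitz on a ball. Without such regularity the KL term can be arbitrarily large. This already happens for thresholds on the line and iid data \citep{livni2020}.

\paragraph{Does uniform convergence suffice?}
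For iid data it repairs the problem, because a model with $d$ parameters typically has VC dimension polynomial in $d$ \citep{goldberg1995}. For martingales, uniform convergence is governed by sequential dimensions \citep{rakhlin2015,rakhlin2017,block2021}. These are infinite for thresholds, hence for halfspaces and neural networks. VC-type guarantees return when the conditional laws have bounded densities with respect to a fixed measure, or obey similar constraints \citep{haghtalab2021,blanchard2025}. Condition~\eqref{eq:model} imposes nothing of this kind.

\paragraph{Does a robust empirical risk suffice?}
For mean estimation in smooth Banach spaces, truncation handles heavy tails and martingale dependence together \citep{whitehouse2024}. For learning, no symmetric function of the sample can succeed.

\begin{proposition}\label{prop:symmetric}
There is a $[0,1]$-valued loss, continuous and piecewise linear in a parameter ranging over two segments, with the following property. For every $n$ and every learner that is invariant under permutations of $z_1,\dots,z_n$, some data satisfying~\eqref{eq:model} force excess risk at least $1/4$ with probability at least $2/5$.
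\end{proposition}

The proof is in Appendix~\ref{app:proofs}. The proposition applies to empirical risk minimisation, to its truncated and trimmed variants, and to the batch objective of \citet{haddouche2023} with any data-free prior.

\subsection{Originality of the approach}

Proposition~\ref{prop:symmetric} points to history-dependent priors, as used in Online PAC-Bayes \citep{haddouche2022}. The difficulty is to build a prior that provably charges a good predictor.

Our construction is topological. Follow a path from a good predictor until the risk has risen by $\eta$. Every admissible conditional law must account for this rise. So with probability of order at least $\eta^2$, the boundary of a level set of the next loss crosses that part of the path. This boundary has lower dimension and still contains a good predictor. We repeat the argument inside it. After $d$ crossings we reach a point, having used about $d/\eta^2$ observations and lost $d\eta$ in risk. Taking $\eta=\varepsilon/d$ gives $d^3/\varepsilon^2$ observations.

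The accumulation of $d$ errors turns out to be unavoidable. We construct a risk that rises through about $d/2$ nested scales, with a step of height $\eta$ at each one. Dependence lets the data reveal essentially one linear measurement of the minimiser per scale, however many rounds are played. Doing so biases the loss, but by at most $\eta$ at each predictor. Heavy tails allow this bias to be repaid on a fraction $\eta^2$ of the rounds, and each repayment reveals only one more measurement. The minimiser therefore stays hidden for about $d/\eta^2$ rounds.

\subsection{Contributions and outline}

Section~\ref{sec:upper} proves an oracle inequality for a class of losses that we call tame. It includes all semi-algebraic losses and all losses definable in an o-minimal structure. Section~\ref{sec:lower} proves a matching lower bound for arbitrary learners. For semi-algebraic losses with $d$ parameters, the worst-case sample complexities at constant confidence are as follows, up to logarithmic factors.

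\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & bounded loss & bounded second moment\\ \hline
iid data & $d/\varepsilon^2$ & $d/\varepsilon^2$\\
martingale data & $d/\varepsilon^2+d^2/\varepsilon$ & $d^3/\varepsilon^2$
\end{tabular}
\end{center}

The first row is classical, including the lower bound $d/\varepsilon^2$ \citep[Chapter 5]{anthony1999}. The second row is our contribution. Section~\ref{sec:nn} applies the upper bound to neural networks. Appendix~\ref{app:background} states the classical results that we use, and Appendix~\ref{app:proofs} contains the remaining proofs. Throughout, $\lesssim$ hides a universal constant.

\section{A PAC-Bayesian oracle inequality for tame losses}\label{sec:upper}

\subsection{Main result}

\paragraph{Framework.}
Let $\cH$ be a metric space and $\ell:\cH\times\cZ\to[0,\infty)$. The data $(z_t)$ are adapted to a filtration $(\cF_t)$, and $\mu_t$ is a regular conditional law of $z_t$ given $\cF_{t-1}$. Let $p\in(1,\infty]$ and $\Delta\geq0$. We call the data a \emph{$(p,\Delta)$-source} with risk $R$ if $R:\cH\to\R$ is deterministic and lower semicontinuous and if, almost surely,
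\begin{equation}\label{eq:source}
\Big|\int\ell(h,z)\,\mu_t(dz)-R(h)\Big|\leq\Delta,\qquad \|\ell(h,\cdot)\|_{L^p(\mu_t)}\leq1\qquad\text{for all }h\text{ and }t.
\end{equation}
The main case is $p=2$, $\Delta=0$. When $\Delta=0$ and the loss is lower semicontinuous in $h$, the condition on $R$ holds by Fatou's lemma. We write
\[
\alpha=1-1/p,\qquad r=\min\{p,2\},\qquad \beta=1-1/r=\min\{\alpha,1/2\}.
\]
As is customary in VC theory, we assume that the suprema and selections below are measurable.

\paragraph{Definitions.}
For $z\in\cZ$ and $u\geq0$, let $S_{z,u}=\{h:\ell(h,z)>u\}$. The \emph{growth function} $\Pi(N)$ is the largest number of membership patterns that points of $\cH$ can have in $N$ such sets. A \emph{word} is a finite sequence of pairs $(z,u)$. For $V\subset\cH$, we write $\partial_VS$ for the boundary of $S\cap V$ in the subspace $V$.

The loss is \emph{$(d,K)$-tame} if each word $\sigma$ of length at most $d$ can be assigned a family $\cV(\sigma)$ of at most $K$ nonempty path-connected subsets of $\cH$, such that:
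\begin{enumerate}
\item[(i)] the family of the empty word covers $\cH$;
\item[(ii)] if $|\sigma|<d$ and $V\in\cV(\sigma)$, then $\cV(\sigma,(z,u))$ covers $\partial_VS_{z,u}$ for every $(z,u)$;
\item[(iii)] if $|\sigma|=d$, then all members of $\cV(\sigma)$ are singletons.
\end{enumerate}
For example, if $\cH=\R^d$ and the level sets are halfspaces, we may take successive proper intersections with their bounding hyperplanes, and $K=1$.

\paragraph{The learner.}
Let $n=3m$, discarding at most two observations if necessary. Fix $\delta\in(0,1)$ and set
\[
\iota=\log(4/\delta),\qquad N_1=Kn^{3d},\qquad N_2=\min\{N_1,\Pi(n^3)\},\qquad\lambda=\Big(\frac{\log N_2+2\iota}{m}\Big)^{1/r}.
\]
Let $U=\{0,1/m,2/m,\dots,m\}$. A datum $z$ \emph{separates} $h$ and $h'$ if, for some $u\in U$, exactly one of them lies in $S_{z,u}$.
\begin{enumerate}
\item \emph{Descent.} For every word $\sigma$ of length at most $d$ over $\{z_1,\dots,z_m\}\times U$, pick one point from each member of $\cV(\sigma)$. Call the resulting list $\cL_1$.
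\item \emph{Thinning.} Call two points of $\cL_1$ equivalent if none of $z_{m+1},\dots,z_{2m}$ separates them. Keep one point per class to obtain $\cL_2$. The prior $P$ is uniform on $\cL_2$.
\item \emph{Gibbs posterior.} Output $\hat Q(h)\propto P(h)\prod_{t=2m+1}^{n}(1+\lambda\ell(h,z_t))^{-1}$.
\end{enumerate}
There are at most $(m|U|+1)^d\leq n^{3d}$ words, so $|\cL_1|\leq N_1$. Since $m|U|\leq n^3$, we also have $|\cL_2|\leq N_2$.

\begin{theorem}\label{th:upper}
Let the loss be $(d,K)$-tame and let the data be any $(p,\Delta)$-source. With probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
R(\hat Q)-\inf_{\cH}R\leq(2d+4)\Delta+3d\Big(\frac{2(d+\iota)}m\Big)^{\alpha}+3\Big(\frac{\log N_1+\iota}m\Big)^{\alpha}+2\Big(\frac{\log N_2+2\iota}m\Big)^{\beta}.
\end{equation}
On the same event, for all times $t>2m$ and all posteriors $Q$,
\begin{equation}\label{eq:certificate}
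R(Q)\leq\frac{\sum_{i=2m+1}^{t}\E_{h\sim Q}\log(1+\lambda\ell(h,z_i))+\KL(Q,P)+\iota}{\lambda(t-2m)}+\lambda^{r-1}+\Delta.
\end{equation}
\end{theorem}

\textbf{Analysis of the bound.}
The last three terms of~\eqref{eq:oracle} are the costs of the three stages. For $p=2$, the cost of descent is of order $\sqrt{(d^3+d^2\iota)/n}$. Thinning is useful when $p>2$, because it places $\log K$ under the exponent $\alpha$ instead of $1/2$. The bound involves no metric quantity, and the learner does not need to know $\Delta$. The list $\cL_1$ has size exponential in $d$, so we make no claim of computational efficiency.

\textbf{Comparison with literature.}
Inequality~\eqref{eq:certificate} follows the supermartingale route of \citet{haddouche2023}, with the logarithmic transform of \citet{sakhi2024}, a relative of the one in \citet{catoni2012}. Learning a prior on part of the sample is a standard device \citep{parrado2012}. Building an empirical cover and validating it on fresh data goes back to \citet{buescher1996}; see also \citet{hopkins2022}. Their arguments rely on independence. Under~\eqref{eq:source}, our proof that the cover is valid needs a finite list to start from. The new ingredient is the descent stage, which supplies that list. It resembles sample compression \citep{floyd1995}, since each candidate is described by $d$ observations. Its analysis, however, never compares the risk with an empirical average.

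\subsection{Proof of Theorem~\ref{th:upper}}

For $q\geq1/m$, set $\eta(q)=2\Delta+3q^\alpha$. In the first two lemmas, $\mu$ is any law satisfying~\eqref{eq:source}.

\begin{lemma}[Separation]\label{l:sep}
If $R(h')>R(h)+\eta(q)$, then $z\sim\mu$ separates $h$ and $h'$ with probability at least $q$.
\end{lemma}

\begin{proof}
Let $A$ be the event of separation and $A'=\{\ell(h,z)>m\}$. Markov's inequality gives $\mu(A')\leq1/m$. Outside $A\cup A'$, let $u$ be the smallest point of $U$ with $u\geq\ell(h,z)$. Then $\ell(h',z)\leq u\leq\ell(h,z)+1/m$. Hence, for every $z$,
\[
\ell(h',z)-\ell(h,z)\leq1/m+\ell(h',z)\one_{A\cup A'}.
\]
If $\mu(A)<q$, H\"older's inequality yields $R(h')-R(h)\leq2\Delta+1/m+(2q)^\alpha\leq\eta(q)$, a contradiction.
\end{proof}

\begin{lemma}[Crossing]\label{l:cross}
Let $V\subset\cH$ be path-connected. Suppose that it contains a point with $R\leq a$ and a point with $R>a+\eta(q)$. Then, with probability at least $q$ over $z\sim\mu$, the set $\bigcup_{u\in U}\partial_VS_{z,u}$ contains a point with $R\leq a+\eta(q)$.
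\end{lemma}

\begin{proof}
Let $\gamma:[0,1]\to V$ be a path from the first point to the second. The set
\[
O=\{x\in[0,1]:R(\gamma(x))>a+\eta(q)\}
\]
is nonempty, does not contain $0$, and is open in $[0,1]$ by lower semicontinuity. So $x_*=\inf O$ is not in $O$, and $R\leq a+\eta(q)$ on $\gamma([0,x_*])$. Choose $x_i\in O$ decreasing to $x_*$.

By Lemma~\ref{l:sep}, the event $A_i$ that $z$ separates $\gamma(0)$ and $\gamma(x_i)$ has probability at least $q$. By the reverse Fatou lemma, so does $\limsup_iA_i$. Consider the closed set
\[
F(z)=\gamma^{-1}\Big(\bigcup_{u\in U}\partial_VS_{z,u}\Big).
\]
On $A_i$, it meets $[0,x_i]$, because that interval is connected. On $\limsup_iA_i$, it therefore meets $[0,x_*]$.
\end{proof}

\begin{lemma}[Descent]\label{l:descent}
Let $q_1=2(d+\iota)/m$. With probability at least $1-\delta/4$,
\[
\min_{\cL_1}R\leq\inf_\cH R+d\,\eta(q_1).
\]
\end{lemma}

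\begin{proof}
Fix $a>\inf R$ and write $\eta=\eta(q_1)$. A \emph{state} is a pair $(\sigma,V)$ such that $V\in\cV(\sigma)$ and $V$ meets $\{R\leq a+|\sigma|\eta\}$. It is \emph{final} if $V\subset\{R\leq a+d\eta\}$. By (i), there is a state with the empty word. Starting from it, we define an adapted sequence of states. This sequence depends on $R$ and is used only in the analysis.

A final state is never changed. Suppose that the state $(\sigma,V)$ before round $t\leq m$ is not final. By (iii), $|\sigma|<d$, so $V$ contains a point with $R>a+(|\sigma|+1)\eta$. Apply Lemma~\ref{l:cross} with $\mu=\mu_t$ and level $a+|\sigma|\eta$, and then apply (ii). With conditional probability at least $q_1$, there are $u\in U$ and $V'$ such that $((\sigma,(z_t,u)),V')$ is a state. We move to such a state if one exists, and otherwise stay.

Let $J_t$ be the length of the word after round $t$. Let $Y_t=e^{-J_t}$ if the state is not final, and $Y_t=0$ otherwise. Then
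\[
\E[Y_t\mid\cF_{t-1}]\leq\big(1-q_1(1-e^{-1})\big)Y_{t-1}\leq e^{-q_1/2}Y_{t-1}.
\]
So the last state fails to be final with probability at most $e^d\,\E Y_m\leq e^{d-mq_1/2}=\delta/4$. If it is final, the point that $\cL_1$ takes from its set $V$ has risk at most $a+d\eta$. Since $\cL_1$ does not depend on $a$, we may let $a$ decrease to $\inf R$.
\end{proof}

\begin{lemma}[Thinning]\label{l:thin}
Let $q_2=(\log N_1+\iota)/m$. With probability at least $1-\delta/4$, $\min_{\cL_2}R\leq\min_{\cL_1}R+\eta(q_2)$.
\end{lemma}

\begin{proof}
Condition on $\cF_m$ and let $h_1$ minimise $R$ on $\cL_1$. Consider $h\in\cL_1$ with $R(h)>R(h_1)+\eta(q_2)$. By Lemma~\ref{l:sep} and successive conditioning, the probability that none of the next $m$ observations separates $h$ from $h_1$ is at most $e^{-mq_2}=\delta/(4N_1)$. By a union bound, with probability at least $1-\delta/4$ no such $h$ is equivalent to $h_1$. The representative of the class of $h_1$ then has the required risk.
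\end{proof}

\begin{lemma}[Selection]\label{l:select}
With probability at least $1-\delta/2$, inequality~\eqref{eq:certificate} holds for all $t>2m$ and all $Q$, and
\[
R(\hat Q)\leq\min_{\cL_2}R+2\Delta+2\Big(\frac{\log N_2+2\iota}m\Big)^\beta.
\]
\end{lemma}

\begin{proof}
Condition on $\cF_{2m}$, which fixes $P$. For $x\geq0$, we have $(1+x)^{-1}=1-x+x^2/(1+x)\leq1-x+x^r$. By~\eqref{eq:source},
\[
\E\big[(1+\lambda\ell(h,z_i))^{-1}\mid\cF_{i-1}\big]\leq\exp\big(-\lambda(R(h)-\Delta)+\lambda^r\big).
\]
Consequently
\[
Z_t=\E_{h\sim P}\prod_{i=2m+1}^t\frac{\exp(\lambda(R(h)-\Delta)-\lambda^r)}{1+\lambda\ell(h,z_i)}
\]
is a nonnegative supermartingale with $Z_{2m}=1$. By Ville's inequality, $\sup_t\log Z_t\leq\iota$ with probability at least $1-\delta/4$. The change of measure inequality then gives~\eqref{eq:certificate}.

Let $h_2$ minimise $R$ on $\cL_2$. The product $\prod_{i=2m+1}^n(1+\lambda\ell(h_2,z_i))$ has expectation at most $e^{m\lambda(R(h_2)+\Delta)}$. With probability at least $1-\delta/4$, its logarithm is therefore at most $m\lambda(R(h_2)+\Delta)+\iota$. Now $\hat Q$ minimises the right side of~\eqref{eq:certificate} at $t=n$. Comparing it with the Dirac mass at $h_2$ gives
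\[
R(\hat Q)\leq R(h_2)+2\Delta+\lambda^{r-1}+\frac{\log N_2+2\iota}{m\lambda}.
\]
Substituting the value of $\lambda$ proves the claim.
\end{proof}

Theorem~\ref{th:upper} follows by adding the bounds of Lemmas~\ref{l:descent}, \ref{l:thin} and~\ref{l:select}. \qed

\subsection{A corollary: semi-algebraic and definable losses}

A \emph{sign cell} of a finite set of polynomials is a set obtained by prescribing the sign of each of them in $\{-,0,+\}$. A loss on $\cH=\R^d$ is \emph{$(s,k)$-semi-algebraic} if each $S_{z,u}$ is a union of sign cells of at most $s$ polynomials in $h$ of degree at most $k$. The polynomials may depend on $(z,u)$.

\begin{proposition}\label{prop:tame}
\begin{enumerate}
\item[(a)] An $(s,k)$-semi-algebraic loss on $\R^d$ is $(d,K)$-tame with $K=(2sk)^dk^{d^2}$, and $\Pi(N)\leq(8eskN)^d$.
\item[(b)] Suppose that $\cH\subset\R^d$, $\cZ$ and $\ell$ are definable in an o-minimal expansion of the real field. Then $\ell$ is $(d,K)$-tame for some finite $K$.
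\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:semi}
For an $(s,k)$-semi-algebraic loss on $\R^d$ and any $(p,\Delta)$-source, with probability at least $1-\delta$,
\begin{equation}\label{eq:semi}
R(\hat Q)-\inf R\lesssim d\Delta+d\Big(\frac{d+\iota}n\Big)^\alpha+\Big(\frac{d^2\log k}n\Big)^\alpha+\Big(\frac{d\log(nsk)+\iota}n\Big)^\beta.
\end{equation}
If the data are iid and $\Delta=0$, there is a learner for which the last term alone is a valid bound.
\end{corollary}

Both statements are proved in Appendix~\ref{app:proofs}. The iid bound is standard, and we include it to allow a comparison under identical assumptions. For $p=2$, $\Delta=0$, $\log k\lesssim d$ and $\log(ns)\lesssim d^2$, the right side of~\eqref{eq:semi} is of order
\begin{equation}\label{eq:rate}
\sqrt{\frac{d^3+d^2\log(1/\delta)}{n}}.
\end{equation}

\section{A matching lower bound for all learners}\label{sec:lower}

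\paragraph{Framework.}
We use a weighted zero-one loss. Let $\cH=\R^d$. A datum is a pair $z=(\omega,S)$, where $\omega\geq0$ and $S$ is a union of sign cells of at most $s=8nd^3$ affine functions. The loss is
\begin{equation}\label{eq:loss}
\ell(h,(\omega,S))=\omega\,\one\{h\in S\}.
\end{equation}
It is $(s,1)$-semi-algebraic. A learner is any measurable, possibly randomised map from $(z_1,\dots,z_n)$ to a distribution $\hat Q$ on $\cH$.

\begin{theorem}\label{th:lower}
Let $d\geq2$, $n\geq1$, $p\in(1,\infty]$, $\Delta\geq0$ and $0<\delta<1/16$. For the loss~\eqref{eq:loss} and every learner, there is a $(p,\Delta)$-source such that, with probability greater than $\delta$,
\[
R(\hat Q)-\inf R\geq\frac1{800}\min\Big\{1,\ d\Delta+d\Big(\frac{d+\log(1/\delta)}n\Big)^{1-1/p}\Big\}.
\]
The weights $\omega_t$ of this source are iid and satisfy $\|\omega_t\|_p\leq1$.
\end{theorem}

\textbf{Analysis of the bound.}
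The first two terms of~\eqref{eq:semi} are optimal up to universal constants. In particular, \eqref{eq:rate} is the minimax rate for the loss~\eqref{eq:loss} whenever it is at most one and $\log n\lesssim d^2$. For the same loss and the same moment bound, iid data allow the rate $\sqrt{(d\log(nd)+\log(1/\delta))/n}$. Up to the logarithm, dependence thus multiplies the sample cost of both dimension and confidence by $d^2$. For $p=\infty$ and constant confidence, the additional excess risk is only of order $d^2/n$.

The theorem is a worst-case statement over losses, and particular losses can be easier. The construction uses scales that are doubly exponentially small in $d$. It is therefore consistent with the usual PAC-Bayes bounds for Lipschitz risks, which pay $d$ times the logarithm of the Lipschitz constant.

\textbf{Comparison with literature.}
Lower bounds based on sequential dimensions \citep{rakhlin2015} show that empirical averages fail to converge uniformly. They do not exclude other learners, as Theorem~\ref{th:upper} illustrates. Hiding a bias in a rare large observation is the standard argument in heavy-tailed mean estimation \citep{devroye2016}. There, an event of probability $\pi$ hides a gap of order $\pi^\alpha$. Our construction uses dependence to make it hide a gap of order $d\pi^\alpha$. Likewise, for independent data a drift $\Delta$ costs $O(\Delta)$ \citep{mohri2012}, against $d\Delta$ here.

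\subsection{Proof of Theorem~\ref{th:lower}}

We first construct, for each $\theta\in\R^d$, a $(p,0)$-source whose risk is minimised at $\theta$. Norms are Euclidean and balls are closed. Set
\[
L=\lfloor d/2\rfloor,\qquad \pi=\min\Big\{\frac12,\frac{\max\{d,\log(1/\delta)\}}{8n}\Big\},\qquad\eta=\min\Big\{\frac1{4L},\frac{\pi^\alpha}2\Big\},\qquad\kappa=\frac1{12Ln}.
\]

\paragraph{Step 1: directions and scales.}
Let $\Gamma$ be a set of $M=4nd^2$ points of the unit ball, no $d+1$ of which lie on an affine hyperplane. There is $c\in(0,1]$ such that
\begin{equation}\label{eq:general}
\#\{g\in\Gamma:|b+\langle g,v\rangle|\leq c\}\leq d\qquad\text{for all }b\in\R\text{ and all unit vectors }v.
\end{equation}
Indeed, for each of the finitely many subsets of size $d+1$, the maximum of $|b+\langle g,v\rangle|$ over the subset is continuous and positive on the compact set $\{|v|=1,|b|\leq3\}$. It is at least $2$ when $|b|>3$.

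Put $\rho_L=1$. For $j=L,\dots,1$ in turn, and $1\leq t\leq n$, define
\[
\tau_{j,1}=1,\qquad w_{j,t}=\frac{c\rho_j\tau_{j,t}}3,\qquad\tau_{j,t+1}=\kappa w_{j,t},\qquad b_j=\frac{w_{j,n}}2,\qquad\rho_{j-1}=cb_j.
\]
Then $\rho_{j-1}\leq b_j<\rho_j\leq1$ and $\tau_{j,t+1}\leq\tau_{j,t}/2$.

\paragraph{Step 2: the risk.}
For $g\in\Gamma$, consider the slabs $I_j^g=\{h:|\langle g,h-\theta\rangle|\leq\rho_{j-1}\}$, and set
\[
W^g(h)=\eta\sum_{j=1}^L\one\{h\notin I_j^g\},\qquad R_\theta=\frac1{16n}+\frac1M\sum_{g\in\Gamma}W^g.
\]
The function $R_\theta$ is lower semicontinuous and is minimised at $\theta$. By $|g|\leq1$ and~\eqref{eq:general}:
\begin{enumerate}
\item[(I1)] if $|h-\theta|\leq\rho_{j-1}$, then $h\in I_j^g$ for all $g$;
\item[(I2)] if $|h-\theta|>b_j$, then $h\in I_j^g$ for at most $d$ values of $g$.
\end{enumerate}
In particular,
\begin{equation}\label{eq:gap}
R_\theta(h)-R_\theta(\theta)\geq L\eta(1-d/M)\geq L\eta/2\qquad\text{whenever }|h-\theta|>1.
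\end{equation}

\paragraph{Step 3: an approximation that reveals little.}
Observing $W^g$ reveals $\langle g,\theta\rangle$, so $d$ such observations would typically locate $\theta$. We approximate $W^g$ using slabs whose directions barely move over time.

Let $g_t$ be uniform on $\Gamma$ and $\xi_{j,t}$ uniform on $[-1,1]$, all independent. Define $a_{j,t}=\sum_{i\leq t}\tau_{j,i}g_i$, with $a_{j,0}=0$. For $g\in\Gamma$, let
\[
A_{j,t}^g=\big\{h:\ |\langle a_{j,t-1}+\tau_{j,t}g,\,h-\theta\rangle-w_{j,t}\xi_{j,t}|\leq2w_{j,t}\big\}.
\]
For every value of the random variables:
\begin{enumerate}
\item[(A1)] if $|h-\theta|\leq b_j$, then $h\in A_{j,t}^g$ for all $g$;
\item[(A2)] if $|h-\theta|>\rho_j$, then $h\in A_{j,t}^g$ for at most $d$ values of $g$.
\end{enumerate}
For (A1), use $|a_{j,t-1}+\tau_{j,t}g|\leq2$ and $2b_j\leq w_{j,t}$. For (A2), membership implies
\[
|\langle a_{j,t-1},h-\theta\rangle+\tau_{j,t}\langle g,h-\theta\rangle|\leq3w_{j,t}=c\rho_j\tau_{j,t}.
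\]
Divide by $\tau_{j,t}|h-\theta|$ and apply~\eqref{eq:general}.

Define an approximation, a correction and a remainder by
\[
T_t^g(h)=\eta\sum_{j=1}^L\one\{h\notin A_{j,t}^g\},\qquad C_t^g=\eta\,\one\{W^g>T_t^g\},\qquad D_t=R_\theta-\frac1M\sum_{g\in\Gamma}(T_t^g+C_t^g).
\]
The next lemma is the key point. A correction of height $\eta$ repairs all $L$ scales at once, up to a negligible remainder.

\begin{lemma}\label{l:remainder}
For all $h$ and $t$, $0\leq D_t(h)\leq1/(8n)$.
\end{lemma}

\begin{proof}
Fix $h$ and let $\varrho=|h-\theta|$. Call $g$ \emph{exceptional} if, for some $j$, either $\varrho>b_j$ and $h\in I_j^g$, or $\varrho>\rho_j$ and $h\in A_{j,t}^g$. By (I2) and (A2), at most $2Ld\leq d^2$ values of $g$ are exceptional.

Let $g$ be non-exceptional. If $h\notin A_{j,t}^g$, then $\varrho>b_j$ by (A1), so $h\notin I_j^g$. Therefore
\[
W^g(h)-T_t^g(h)=\eta\,\#\{j:h\in A_{j,t}^g\setminus I_j^g\}.
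\]
Every $j$ counted here satisfies $\varrho>\rho_{j-1}$ by (I1), and $\varrho\leq\rho_j$ because $g$ is not exceptional. There is at most one such $j$. Hence $W^g(h)=T_t^g(h)+C_t^g(h)$.

For every $g$, we have $|W^g-T_t^g-C_t^g|\leq L\eta\leq1/4$. Thus $|D_t(h)-1/(16n)|\leq d^2/(4M)=1/(16n)$.
\end{proof}

\paragraph{Step 4: the data.}
Draw $B_t\sim\mathrm{Bernoulli}(\pi)$, $B_t'\sim\mathrm{Bernoulli}(1/(2n))$ and $\zeta_t$ uniform on $[0,1]$, independently of each other and of everything else. Set
\[
X_t=T_t^{g_t}+\frac{B_t}\pi C_t^{g_t}+2nB_t'D_t,\qquad\omega_t=\frac12+\frac{\eta B_t}\pi,\qquad z_t=\big(\omega_t,\{h:X_t(h)>\omega_t\zeta_t\}\big).
\]
The function $X_t$ is constant on the sign cells of the $4LM\leq s$ affine functions that bound the slabs $I_j^g$ and $A_{j,t}^g$. So $z_t$ is a valid datum. By Lemma~\ref{l:remainder}, $0\leq X_t\leq\omega_t$. Averaging $\ell(h,z_t)$ over $\zeta_t$ therefore gives $X_t(h)$.

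Let $\cF_t$ be generated by all variables drawn up to round $t$. Given $\cF_{t-1}$ and $(\xi_{j,t})_j$, the functions $T_t^g$, $C_t^g$ and $D_t$ are fixed. Averaging over $g_t$, $B_t$ and $B_t'$ gives, for all $h$,
\[
\E[\ell(h,z_t)\mid\cF_{t-1},(\xi_{j,t})_j]=\frac1M\sum_{g\in\Gamma}\big(T_t^g(h)+C_t^g(h)\big)+D_t(h)=R_\theta(h).
\]
Moreover, $\omega_t$ is independent of $\cF_{t-1}$ and $\|\omega_t\|_p\leq1/2+\eta\pi^{-\alpha}\leq1$. The data are thus a $(p,0)$-source with risk $R_\theta$. By the tower property, the same holds in their natural filtration.

\paragraph{Step 5: one direction stays hidden.}
Now draw $\theta\sim\mathcal N(0,36I_d)$, independently of all other variables. Let $\mathcal D$ consist of $(g_t,B_t,B_t',\zeta_t)_{t\leq n}$ and the internal randomness of the learner. Condition on a value of $\mathcal D$ in the event
\[
G=\Big\{B_1'=\dots=B_n'=0,\quad\sum_{t=1}^nB_t<d-L\Big\}.
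\]
The whole sample, including the hyperplanes needed to describe it, is then a function of
\[
Y=\Big(\big(\langle a_{j,t},\theta\rangle+w_{j,t}\xi_{j,t}\big)_{j\leq L,\,t\leq n},\ \big(\langle g_t,\theta\rangle\big)_{t:B_t=1}\Big).
\]
There are fewer than $d$ vectors among $a_{1,n},\dots,a_{L,n}$ and the $g_t$ with $B_t=1$. Choose a unit vector $v$ orthogonal to all of them, depending only on $\mathcal D$. For all $j$ and $t$,
\[
|\langle a_{j,t},v\rangle|=|\langle a_{j,t}-a_{j,n},v\rangle|\leq\sum_{t<i\leq n}\tau_{j,i}\leq2\kappa w_{j,t}.
\]

Given $\theta$, the first $Ln$ coordinates of $Y$ are independent and uniform on intervals of lengths $2w_{j,t}$. Shifting $\theta$ by $3v$ moves each interval by at most $6\kappa w_{j,t}$ and leaves the other coordinates unchanged. So it changes the law of $Y$ by at most $3\kappa Ln=1/4$ in total variation. By Pinsker's inequality, the same shift changes the law of $\theta$ by at most $1/4$. It follows that the conditional laws of $(\theta,Y)$ and $(\theta+3v,Y)$ are within total variation $1/2$.

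For $x\in\R^d$, let $\Omega(x)$ be the event that $\hat Q$ gives mass more than $1/2$ to the unit ball around $x$. The events $\Omega(\theta)$ and $\Omega(\theta+3v)$ are disjoint, and their conditional probabilities differ by at most $1/2$. Hence $\Prob(\Omega(\theta)\mid\mathcal D)\leq3/4$ on $G$. With~\eqref{eq:gap}, this gives
\begin{equation}\label{eq:failure}
\Prob\big(R_\theta(\hat Q)-\inf R_\theta\geq L\eta/4\big)\geq\Prob(G)/4.
\end{equation}

\paragraph{Step 6: conclusion.}
All the $B_t'$ vanish with probability at least $1/2$. There are two cases for the $B_t$.
\begin{itemize}
\item If $\log(1/\delta)\leq d$, then $\E\sum_tB_t\leq d/8$, while $d-L\geq d/2$. Markov's inequality gives $\Prob(G)/4\geq3/32>\delta$.
\item Otherwise, all the $B_t$ vanish with probability $(1-\pi)^n\geq e^{-2\pi n}\geq\delta^{1/4}$. So $\Prob(G)/4\geq\delta^{1/4}/8>\delta$.
\end{itemize}
Since~\eqref{eq:failure} is an average over $\theta$, some fixed $\theta$ forces excess risk at least $L\eta/4$ with probability greater than $\delta$. Using $L\geq\max\{1,d/3\}$ and $\alpha\leq1$,
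\begin{equation}\label{eq:lower1}
\frac{L\eta}4\geq\frac1{384}\min\Big\{1,\ d\Big(\frac{d+\log(1/\delta)}n\Big)^\alpha\Big\}.
\end{equation}

If $\Delta>0$, run the construction a second time with $\eta=\min\{1/(4L),\Delta\}$ and all $B_t=0$. The conditional mean of the loss now lies between $R_\theta-\eta$ and $R_\theta$, so the data are a $(p,\Delta)$-source. Step 5 is unchanged, and $\Prob(G)/4\geq1/8>\delta$. This gives the lower bound $L\eta/4\geq\min\{1,d\Delta\}/16$. The larger of this bound and~\eqref{eq:lower1} is at least the one claimed. \qed

\section{Application to neural networks with weighted losses}\label{sec:nn}

\paragraph{Framework.}
Let $f_h$ be a feedforward ReLU network with weights $h\in\R^d$ and at most $d$ units, whose output is clipped to $[-1,1]$. A datum $z=(x,y,\omega)$ consists of an input, a response $y\in[-1,1]$ and a weight $\omega\geq0$. The loss is $\ell(h,z)=\omega(f_h(x)-y)^2/4$.

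\paragraph{Assumptions.}
The data may be collected adaptively. We assume that the conditional mean of the loss is a fixed function $R(h)$, and that $\E[\omega_t^2\mid\cF_{t-1}]\leq\nu^2$ for a known $\nu$. For inverse propensity weights with action probabilities at least $\epsilon_0$, as in the bandit application of \citet{haddouche2023}, the second moment of the weight of a given action is at most $1/\epsilon_0$. We assume nothing about the norms of the inputs or of the network weights, and no density for the inputs.

\begin{theorem}\label{th:nn}
Under these assumptions, the learner of Section~\ref{sec:upper} applied to $\ell/\nu$ satisfies, with probability at least $1-\delta$,
\[
R(\hat Q)-\inf_{h\in\R^d}R(h)\lesssim\nu\sqrt{\frac{d^3+d^2\log(1/\delta)+d\log n}n}.
\]
\end{theorem}

\begin{proof}
The loss is continuous in $h$, so $R$ is lower semicontinuous. Count the clipping as two more units with fixed weights. For a fixed datum and each of the at most $2^{d+2}$ activation patterns, the pre-activations and the loss are polynomials in $h$ of degree at most $2d$. The signs of all the pre-activation polynomials determine the true pattern, layer by layer. So the loss is $(s,k)$-semi-algebraic with $s=(d+3)2^{d+2}$ and $k=2d$. Apply Corollary~\ref{cor:semi}.
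\end{proof}

Networks with sigmoid units or softmax attention, on inputs of fixed size, are definable in the real exponential field. That structure is o-minimal \citep{wilkie1996}. By Proposition~\ref{prop:tame}(b) and Theorem~\ref{th:upper}, the same bound holds for them with an extra term $\log K$ in the numerator, where $K$ depends only on the architecture.

\section{Conclusion}

Conditional second moments are enough to learn every tame parametric model from martingale data, and a Gibbs posterior with a history-dependent prior attains the minimax rate. In the worst case, however, the sample complexity rises from $d/\varepsilon^2$ to $d^3/\varepsilon^2$. Neither heavy tails nor dependence has this effect alone. Two questions remain open. One is to determine the exponent of $d$ for specific architectures, such as fully connected ReLU networks, for which we only prove the upper bound. The other is to find the cost of estimating the whole function $R$ uniformly, rather than minimising it.

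\appendix

\section{Some probabilistic and geometric background}\label{app:background}

\begin{enumerate}
\item[(F1)] \emph{Ville's inequality.} A nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.
\item[(F2)] \emph{Change of measure.} We have $\E_Q\psi\leq\KL(Q,P)+\log\E_Pe^\psi$, with equality for $Q\propto e^\psi P$.
\item[(F3)] \emph{Nets} \citep{blumer1989}. Suppose that a class of events induces at most $N$ subsets on any $2m$ points, and that $qm\geq8$. The probability that $m$ iid points all miss some event of the class with probability at least $q$ is at most $2N2^{-qm/2}$.
\item[(F4)] \emph{Degrees} \citep{heintz1983}. Let $W\subset\mathbb C^d$ be an irreducible variety of degree $D$. It is the common zero set of polynomials of degree at most $D$. If $f$ has degree at most $k$ and does not vanish identically on $W$, the irreducible components of $W\cap\{f=0\}$ have dimension $\dim W-1$, and their degrees sum to at most $kD$.
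\item[(F5)] \emph{Components} \citep{milnor1964}. The common zero set in $\R^d$ of real polynomials of degree at most $D$ has at most $D(2D-1)^{d-1}$ connected components.
\item[(F6)] \emph{Sign patterns} \citep{goldberg1995}. For $N\geq d$, a set of $N$ polynomials of degree at most $k$ on $\R^d$ has at most $(8ekN/d)^d$ nonempty sign cells. By padding, it has at most $(8ekN)^d$ for every $N\geq1$.
\item[(F7)] \emph{O-minimality} \citep[Chapters 3, 4 and 6]{dries1998}. In an o-minimal expansion of the real field, the members of a definable family have a uniformly bounded number of connected components, and these are path-connected. Sets of dimension zero are finite. Every nonempty definable $A$ satisfies $\dim(\overline A\setminus A)<\dim A$. All of this applies to semi-algebraic sets.
\end{enumerate}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:symmetric}}

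Let $\cH=[0,1]\times\{1,2\}$ and $\varphi(x)=\min\{1,\max\{0,(1-x)/2\}\}$, so that $\varphi(x)+\varphi(-x)=1$. A datum consists of a width $w>0$ and two pairs $(x^i,y^i)\in[0,1]\times\{\pm1\}$. The loss of $(b,i)\in\cH$ is $\varphi(y^i(b-x^i)/w)$.

We use the classical bisection sequence for thresholds. Let $N=5n^2$ and $w=2^{-N-1}$. Draw independent uniform signs $e_1,\dots,e_N$, and set $x_j=1/2+\sum_{l<j}e_l2^{-l-1}$. Then $e_j(x_{N+1}-x_j)\geq w$ for all $j\leq N$. So the threshold $x_{N+1}$ has zero loss on all the pairs $(x_j,e_j)$. Draw two independent sequences of this kind, one for each segment.

In the first scenario, the pairs $(x_t^1,y_t^1)$ are sampled uniformly with replacement from the first sequence. The pairs $(x_t^2,y_t^2)$ are read from the second sequence along a uniformly random $n$-subset of indices, in increasing order. Condition on the first sequence. Each $y_t^2$ is a uniform sign, independent of $x_t^2$ and of the past. So~\eqref{eq:model} holds, with a continuous risk that equals $1/2$ on the second segment and has minimum $0$ on the first. The second scenario exchanges the roles of the segments.

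In either scenario, the indices sampled with replacement are distinct with probability at least $9/10$. Given this event, the unordered set of index pairs is a uniform matching of size $n$, independent of both sequences. The unordered sample, averaged over both sequences, then has the same law in the two scenarios.

Under this common law, there is a segment to which the learner gives mass at least $1/2$ with probability at least $1/2$. In the scenario where that segment has constant risk $1/2$, the excess risk is at least $1/4$ with probability at least $9/20$. It remains to fix a value of the resampled sequence for which this is still true. \qed

\subsection{Proof of Proposition~\ref{prop:tame}}

(a) We define families $\mathcal W(\sigma)$ of irreducible complex varieties, starting with $\{\mathbb C^d\}$ for the empty word. Let $\mathcal W(\sigma,(z,u))$ consist of the irreducible components of the sets $W\cap\{f=0\}$. Here $W$ ranges over $\mathcal W(\sigma)$, and $f$ ranges over the polynomials describing $S_{z,u}$ that do not vanish identically on $W$. By (F4) and induction, $\mathcal W(\sigma)$ has at most $(sk)^{|\sigma|}$ members. Each has dimension $d-|\sigma|$ and degree at most $k^{|\sigma|}$.

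Let $\cV(\sigma)$ consist of the connected components of the sets $W\cap\R^d$ with $W\in\mathcal W(\sigma)$. They are path-connected by (F7). Taking real and imaginary parts of the equations in (F4) and applying (F5), each $W$ contributes at most $(2k^d)^d$ components. This gives the stated value of $K$.

Properties (i) and (iii) are immediate. For (ii), let $V$ be a component of $W\cap\R^d$ and let $h\in\partial_VS_{z,u}$. Some polynomial $f$ describing $S_{z,u}$ has non-constant sign on every neighbourhood of $h$ in $V$. Then $f(h)=0$, and $f$ does not vanish identically on $W$. So $h$ lies in a member of $\cV(\sigma,(z,u))$. The bound on $\Pi(N)$ is (F6) applied to $sN$ polynomials.

(b) Let $X(\sigma)=\cH$ for the empty word, and $X(\sigma,(z,u))=\partial_{X(\sigma)}S_{z,u}$. For each fixed length, these sets form a definable family indexed by $\sigma$. If $A=X\cap S$ and $A'=X\setminus S$, then
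\[
\partial_XS\subset(\overline A\setminus A)\cup(\overline{A'}\setminus A').
\]
By (F7), $\dim X(\sigma)\leq d-|\sigma|$. Let $\cV(\sigma)$ be the family of connected components of $X(\sigma)$. By (F7), these are path-connected, uniformly bounded in number, and singletons when $|\sigma|=d$. Property (ii) follows from $\partial_VS\subset\partial_XS$ for $V\subset X$. \qed

\subsection{Proof of Corollary~\ref{cor:semi}}

Proposition~\ref{prop:tame}(a) gives $\log N_1\lesssim d\log(nsk)+d^2\log k$ and $\log N_2\lesssim d\log(nsk)$. The excess risk never exceeds $1+2\Delta$, so we may assume that $x=(d\log(nsk)+\iota)/n$ is at most $1$. Then $x^\alpha\leq x^\beta$, and~\eqref{eq:semi} follows from~\eqref{eq:oracle}.

For iid data, omit the descent and apply the thinning stage to all of $\cH$, taking $N_2=\Pi(n^3)$. The events $\{z\text{ separates }h\text{ and }h'\}$ induce at most $\Pi(2m|U|)^2\leq N_2^2$ subsets on any $2m$ points. Apply (F3) with $q=8(\log N_2+\iota)/m$. With probability at least $1-\delta/4$, every pair with separation probability at least $q$ is separated by the sample. By Lemma~\ref{l:sep}, every $h$ then has a representative with risk at most $R(h)+3q^\alpha$. Lemma~\ref{l:select} completes the proof. \qed

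\end{document}
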